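# When to Stop the Falling Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

The dead leaves tessellation can be simulated exactly by adding leaves underneath the pattern until the window is covered. If leaves are added on top, the same criterion gives a biased sample. We determine the size of this bias, and how far any other stopping rule can reduce it. The leaves are bounded, uniformly smooth and isotropic, the window is a cube of volume $V$ in dimension $d\ge2$, and each point is covered at unit rate. As $V\to\infty$, stopping at first coverage has total variation bias $V^{-1/2}\exp(\Theta((\log V)^{(d+1)/(d+3)}))$. For large $m\ge\kappa\log V$, with $\kappa>1$ fixed, the least bias among stopping rules of mean at most $m$ is $\exp(-\Theta(m\log m))$. Exact stopping rules exist and can have finite moments of every order below one, but none has finite mean.

**Keywords:** COUPLING FROM THE PAST, COVERAGE, DEAD LEAVES MODEL, METRIC ENTROPY, PERFECT SIMULATION, STOPPING RULE

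## 1 Introduction

This paper asks when a forward simulation of the dead leaves model may safely be stopped.

Matheron's model [1, 2] describes the pattern formed by leaves which have been falling for an infinitely long time. Kendall and Thönnes [3] use it to illustrate *Coupling from the Past* (CFTP) [4]: an exact sample results if one works backwards in time until the window is covered. They warn that working forwards until coverage produces a "subtle bias", which they exhibit when a single leaf can cover the whole window. They conclude that the forward algorithm can only be approximate.

Two questions suggest themselves. How large is the bias when the leaves are much smaller than the window? And could a cleverer choice of stopping time remove it?

We answer both for bounded, uniformly smooth, isotropic leaves and cubic windows. In the plane, the bias at first coverage of a large square of area $V$ is
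$$V^{-1/2}\exp\big(\Theta((\log V)^{3/5})\big).$$
The exponent $3/5$ is the same for all such leaves, convex or not. The bias can be removed completely, but only by a rule of infinite mean duration. We also find the order of the logarithm of the least bias attainable in a given mean time.

We know of no earlier estimates of these quantities. The equilibrium tessellation is studied in [5, 6], and coverage times in [7]. Exact stopping rules for unknown finite chains are constructed in [8, 9]. The negative results of [8] concern classes of unknown processes, whereas ours concerns a single, completely known process. Wilson's read-once CFTP [10] runs forwards in finite mean time, but it returns an *earlier* state and so is not a stopping rule.

Our reduction of the problem adapts the exit-frequency method of Pitman [11] and Lovász and Winkler [12]. It leads to the dependence between the output and the running time of CFTP, a phenomenon studied in [13, 14]. The main work is then geometric: we must find how much a tessellation reveals about the depth of its deepest visible leaf.

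Section 2 describes the model and states the results. Section 3 gives an exact rule and the reduction. Section 4 contains the geometry, Section 5 completes the proofs, and Section 6 lists some remaining problems.

## 2 Dead Leaves, Forwards and Backwards

### 2.1 The model

The primary grain $\Xi$ is a non-empty random open subset of $\mathbb R^d$, $d\ge2$. Write $\varphi_K$ for the signed distance to $\partial K$, negative exactly on $K$, and $B(z,\varepsilon)$ for a closed ball. We require, for some constants $a,b>0$:

1. $\Xi\subset B(0,b)$.
2. On $\{|\varphi_\Xi|<a\}$ the function $\varphi_\Xi$ is $C^2$, with Hessian of norm at most $1/a$.
3. The law of $\Xi$ is invariant under rotations.

Examples are balls with radii bounded away from $0$ and $\infty$, and a uniform rotation of any fixed bounded domain with $C^2$ boundary.

Let $\mu$ be the image of $\mathbb P\otimes\mathrm{Leb}/\mathbb E|\Xi|$ under $(\Xi,x)\mapsto\Xi+x$. For compact $U$ put
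$$H(U)=\{K:K\cap U\ne\emptyset\},\qquad r(U)=\mu(H(U)),$$
so that $r(\{z\})=1$. The window is $W=[0,L]^d$, with $L$ a positive integer. Throughout,
$$V=L^d,\qquad \ell=\log V,\qquad \gamma=\frac{d+1}2,\qquad \beta=\frac{\gamma}{\gamma+1}=\frac{d+1}{d+3}.$$
Positive constants $c,C$ may change from line to line. They depend only on $d$, on the law of $\Xi$, and on $\kappa$ where it appears.

A *picture* is a pair $(\Psi,U)$ of compact subsets of $W$: the visible boundaries and the bare ground. It is *complete* if $U=\emptyset$. Dropping a leaf $K$ on it gives
$$K\circ(\Psi,U)=\big((\partial K\cap W)\cup(\Psi\setminus K),\ U\setminus K\big).$$

The *forward process* $X_t$ starts from $X_0=(\emptyset,W)$. Leaves of $H(W)$ are dropped according to a Poisson process of intensity $\mu(dK)\,dt$, and $\tau$ is the first time at which they cover $W$.

The *backward algorithm* uses a *stack* $\eta$. This is a Poisson process of pairs $(K,u)$ of intensity $\mu(dK)\,du$, where $u>0$ is the *depth* of $K$. Let $T(U)$ be the least depth by which $U$ is covered, and $T=T(W)$. The output is the complete picture $X=(\Psi,\emptyset)$ formed by the leaves of depth at most $T$, with the shallowest on top. Its law $\pi$ is the dead leaves model, and is invariant for the forward process. Time reversal gives, whatever the initial picture,
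$$\mathbb E[f(X_t);\tau\le t]=\mathbb E[f(X);T\le t].\tag{1}$$
In particular $\tau$ and $T$ have the same law.

### 2.2 Statement of results

A *stopping rule* is an almost surely finite stopping time $\sigma$ which may use all the leaves dropped so far, their arrival times, and independent randomisation. Set
$$\operatorname{bias}(\sigma)=\sup_{0\le f\le1}|\mathbb Ef(X_\sigma)-\pi f|.$$
The rule is *exact* if its bias is zero. Requirements 1–3 are in force throughout.

**Theorem 2.1** *For all sufficiently large $V$,*
$$V^{-1/2}\exp(c\,\ell^{\beta})\ \le\ \operatorname{bias}(\tau)\ \le\ V^{-1/2}\exp(C\ell^{\beta}).$$

**Theorem 2.2** *For each $\kappa>1$ there is $m_0$ such that, for all $L$ and all $m\ge\max(\kappa\ell,m_0)$,*
$$e^{-Cm\log m}\ \le\ \inf\{\operatorname{bias}(\sigma):\mathbb E\sigma\le m\}\ \le\ e^{-cm\log m}.$$

**Theorem 2.3** *For every $L$ there is an exact stopping rule with $\mathbb E\sigma^\alpha<\infty$ for all $0<\alpha<1$. Every exact stopping rule has infinite mean.*

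For comparison, stopping at the fixed time $m$ has bias at least $e^{-m}$, since a given point may still be bare.

### 2.3 Elementary estimates

**Lemma 2.4** *There is $0<\varepsilon_0\le\min(1/2,a/16)$ such that the following hold for $B=B(z,\varepsilon)$, $\varepsilon\le\varepsilon_0$.*

(a) *The image of $\mu$ under $K\mapsto(-\nabla\varphi_K(z),\varphi_K(z))$ has density between $c$ and $C$ on $S^{d-1}\times[-\varepsilon_0,\varepsilon_0]$. Moreover $r(B)\le1+C\varepsilon\le2$.*

(b) *If $U\subset B$ is compact and non-empty and $0\le w\le a/4$, then $\mu\{K:|\min_U\varphi_K|\le w\}\le Cw$.*

(c) *Every non-empty compact $U\subset\mathbb R^d$ has $r(U)\ge1+c\min(\operatorname{diam}U,1)$.*

**Proof:** Fix $\Xi$, with outer normal $\mathbf n$. Parametrise the translates $K=\Xi+x$ with $|\varphi_K(z)|\le a/2$ by $z-x=y+s\mathbf n(y)$, where $y\in\partial\Xi$ and $s=\varphi_K(z)$. The Jacobian lies between $c$ and $C$. In particular the area of $\partial\Xi$ is bounded, since the tube has bounded volume. Isotropy now gives (a).

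For $u\in B$, the derivative of $\varphi_K(u)$ in $s$ is at least $1-\varepsilon/a\ge1/2$. For each $y$, the condition in (b) therefore confines $s$ to an interval of length at most $4w$. It also forces $|\varphi_K(z)|\le a/2$, so (b) follows.

For (c), let two points of $U$ differ by $v\ne0$ and put $n=\lceil2b/|v|\rceil$. Then
$$|\Xi|=|(\Xi+nv)\setminus\Xi|\le n\,|(\Xi+v)\setminus\Xi|,$$
whence $r(U)\ge1+1/n$. □

**Lemma 2.5** *A unit cube $Q$ satisfies $\mathbb P(T(Q)>t)\le C(1+t)^de^{-t}$. Consequently $\|T\|_2\le C(1+\ell)$. Also $\mathbb P(T\le t)\le\exp(-cVe^{-t})$.*

**Proof:** For large $t$, cover $Q$ by $Ct^d$ balls of radius $1/t$. By Lemma 2.4(a), leaves containing a given ball occur at rate at least $1-C/t$. Union bounds give the first two claims. For the last, use $cV$ points of $W$ more than $2b$ apart, which are covered independently. □

## 3 Stopping Rules

### 3.1 An exact rule

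The first coverage time has the correct law for a depth, although the picture which accompanies it is biased. We may therefore keep the time and wait for a fresh picture of matching depth.

**Algorithm 3.1 Exact Forward Dead Leaves**

```
ExactForward(W):
   drop leaves until time τ
   k ← ⌈τ⌉
   repeat
      drop leaves for k further time units
      until the leaves of the last k units cover W
            and those of the last k − 1 units do not
   return the current picture
```

**Lemma 3.2** *This rule is exact, and its duration has finite moments of all orders $\alpha\in(0,1)$.*

**Proof:** Let $p_k=\mathbb P(\lceil T\rceil=k)$. Given $\lceil\tau\rceil=k$, the successive blocks, read backwards, are independent stacks of depth $k$. Each is accepted with probability $p_k$, and the accepted block yields the law of $X$ given $\lceil T\rceil=k$. Averaging over $k$ gives $\pi$. By Jensen's inequality,
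$$\mathbb E\sigma^\alpha\le\sum_kp_k(k+k/p_k)^\alpha\le\sum_k(2k)^\alpha p_k^{1-\alpha},$$
which is finite by Lemma 2.5. □

### 3.2 Bias and depth

What prevents a faster rule? Define
$$h(X)=\mathbb E[T\mid X],\qquad \Phi(m)=\mathbb E\,(h(X)-m)^+.$$
The next two lemmas show that the obstruction consists of pictures which are expected to be deep.

Let $P_t$ be the semigroup of the forward process. Its generator is $\mathcal L=\Lambda(R-I)$, where $\Lambda=r(W)\le CV$ and the kernel $R$ drops one leaf. Let $\nu$ be the law of $X_\tau$.

**Lemma 3.3** *If $\mathbb E\sigma<\infty$ then $\operatorname{bias}(\sigma)\ge\Phi(\mathbb E\sigma)/\mathbb ET$. Furthermore $\nu=\pi+(h\pi)\mathcal L$.*

**Proof:** For bounded $f$ set $Gf=\int_0^\infty(P_tf-\pi f)\,dt$. If $0\le f\le1$, then by (1) the oscillation of $P_tf$ is at most $\mathbb P(T>t)$. Thus $G$ is well defined, and for such $f$ the oscillation of $Gf$ is at most $\mathbb ET$. Also $\pi Gf=0$ and $\mathcal LGf=G\mathcal Lf=\pi f-f$.

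Suppose $f$ vanishes on incomplete pictures. Then (1) gives $Gf(X_0)=-\mathbb E[Tf(X)]$, so by Dynkin's formula
$$-\mathbb E\,Gf(X_\sigma)=\mathbb E[(T-\mathbb E\sigma)f(X)]+\mathbb E\int_0^\sigma f(X_t)\,dt.\tag{2}$$
Take for $f$ the indicator of the complete pictures with $h>\mathbb E\sigma$. The right side is at least $\Phi(\mathbb E\sigma)$, and the left side is at most $\operatorname{bias}(\sigma)\,\mathbb ET$.

Next take $\sigma=\tau$, so that the integral in (2) vanishes. Complete pictures remain complete, so we may apply (2) to $\mathcal Lf$ restricted to complete pictures. Since $\pi\mathcal Lf=0$, this gives $\nu f-\pi f=\mathbb E[T\,\mathcal Lf(X)]$. □

The converse uses the "local rule" of [12].

**Lemma 3.4** *For every $m>0$ there is a stopping rule with $\mathbb E\sigma\le m+\Phi(m)$ and $\operatorname{bias}(\sigma)\le\Lambda\Phi(m)$.*

**Proof:** Put $\xi=(m-h)^+\pi$ and $\xi'=(h-m)^+\pi$. By Lemma 3.3 and $\pi\mathcal L=0$,
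$$\nu':=\nu+\xi\mathcal L=\pi+\xi'\mathcal L.$$
The first expression is non-negative on $\{h>m\}$ and the second on $\{h\le m\}$. Hence $\nu'$ is a probability measure, within $\Lambda\Phi(m)$ of $\pi$.

Let $\omega=\nu+\Lambda\xi R=\nu'+\Lambda\xi$ and $q=d\nu'/d\omega$. Inspect the picture at time $\tau$ and after each later leaf, and stop with probability $q$ evaluated at that picture. The sub-probability laws at successive inspections satisfy
$$\omega_0=\nu,\qquad \omega_{n+1}=((1-q)\omega_n)R.$$
Since $(1-q)\omega=\Lambda\xi$, induction on partial sums gives $\sum_n\omega_n\le\omega$.

The mean number of further leaves is therefore at most $\Lambda\xi(1)$, and each takes mean time $1/\Lambda$. So $\mathbb E\sigma\le\mathbb ET+\xi(1)=m+\Phi(m)$. The output law $q\sum_n\omega_n$ is a probability measure dominated by $\nu'$, so it equals $\nu'$. □

## 4 Visible Leaves

How can a picture reveal depth? Fix a compact set $U$. Read down the stack, keeping a leaf only if it meets the part of $U$ not yet covered. This gives the *visible sequence* $K_1,\dots,K_{N(U)}$ of $U$, with
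$$U_0=U,\qquad U_i=U_{i-1}\setminus K_i,\qquad U_{N(U)}=\emptyset.$$
Given its predecessors, $K_i$ has law $\mu$ restricted to $H(U_{i-1})$ and normalised. Given the whole sequence, the successive depth increments are independent exponential variables with rates
$$r(U_0),\ \dots,\ r(U_{N(U)-1}).\tag{3}$$
This is the usual description of a Markov jump process; compare the formulae of [5]. Many visible leaves in a small region thus indicate great depth.

By Lemma 2.4(b) with $w=0$, almost surely no leaf merely touches the uncovered set. Hence, for $U\subset W$,
$$\Psi\cap U=\bigcup_{i<N(U)}(\partial K_i\cap U_{i-1}).\tag{4}$$

### 4.1 Cutting sequences

Call $K_1,\dots,K_n$ a *cutting sequence* for $U$ if each $K_i$ meets $U_{i-1}$ and $U_n\ne\emptyset$. These are dual relatives of the runs of convex records studied numerically in [15]. Let $M_n(U)$ be the $\mu^{\otimes n}$-measure of the cutting sequences. Since all the rates are at least $1$,
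$$\mathbb P(N(U)>n)\le M_n(U).\tag{5}$$

We use Bronshtein's theorem [16]: for $k\ge1$, the non-empty compact convex subsets of the unit ball of $\mathbb R^d$ can be divided into at most $\exp(Ck^{(d-1)/2})$ classes of Hausdorff diameter at most $1/k$.

**Lemma 4.1** *Let $U\subset B=B(z,\varepsilon)$ be compact, with $\varepsilon\le\varepsilon_0$. For integers $k\ge1$, $n\ge0$, and any $\Gamma\ge1$,*
$$M_n(U)\le e^{Ck^{d+1}}(C_1\varepsilon/k)^n,$$
$$M_n(U)\le e^{C_\Gamma k^{\gamma}}(C_1\varepsilon/k)^n\qquad\text{if }k\le\Gamma/\varepsilon.$$
*The constant $C_1$ does not depend on $\Gamma$.*

**Proof:** All leaves of a cutting sequence lie in $\mathcal E=\{K:|\varphi_K(z)|\le\varepsilon\}$, and $\mu(\mathcal E)\le C\varepsilon$. Put $w=\varepsilon/k$ and $g_{U'}(K)=\min_{U'}\varphi_K$. We first sort the non-empty compact sets $U'\subset B$ into $D$ *types*, so that within a type the functions $g_{U'}$ differ by at most $2w$ on $\mathcal E$.

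One way is to record which cells of a grid of cell diameter $w$ are met by $U'$. This gives $\log D\le Ck^d$.

If $k\le\Gamma/\varepsilon$ we can do better. Cover $B$ by $C_\Gamma$ balls, centred in $B$, of radius $\varepsilon\min(1,\sqrt{a/\Gamma})$. On each of them, $\varphi_K$ is within $w/2$ of an affine function with unit gradient, for every $K\in\mathcal E$. The minimum of an affine function over a set depends only on the convex hull of the set. So it suffices to record, for each ball, whether $U'$ meets it, and the Bronshtein class at precision $w$ of the convex hull of the intersection. This gives $\log D\le C_\Gamma k^{(d-1)/2}$.

Choose a representative function for each type. Let $U'\supset U''$ have representatives $g',g''$. The set
$$S=\{K\in\mathcal E:g'(K)\le2w,\ g''(K)\ge-2w\}$$
depends only on the two types, and it contains $\mathcal E\cap H(U')\setminus H(U'')$. Its other members satisfy $|g_{U'}|\le4w$ or $|g_{U''}|\le4w$. By Lemma 2.4(b),
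$$\mu(S)\le r(U')-r(U'')+Cw.\tag{6}$$

Along a cutting sequence, $r(U_0)\ge\dots\ge r(U_n)$ all lie in $[1,1+C\varepsilon]$. Dividing this interval into $k$ equal parts divides $0,\dots,n$ into at most $k$ runs. There are at most $2^n$ choices of runs, and at most $D^{2k}$ choices for the types at their ends.

Fix a choice which occurs. If $i-1$ and $i$ are in the same run, then (6), applied to the ends of that run, confines $K_i$ to a fixed set of measure at most $Cw$. Fewer than $k$ leaves remain, and they lie in $\mathcal E$, of measure at most $Ckw$. Therefore
$$M_n(U)\le2^nD^{2k}k^k(Cw)^n.$$
Both bounds follow, since $k\log k\le k^\gamma$. □

For $\lambda\ge1$ and non-empty $U$, (5) gives $\mathbb E\lambda^{N(U)}\le\sum_{n\ge0}\lambda^{n+1}M_n(U)$. Applying Lemma 4.1 with $k=\lceil2C_1\lambda\varepsilon\rceil$, we find that whenever $\operatorname{diam}U\le\varepsilon\le\varepsilon_0$,
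$$\mathbb E\lambda^{N(U)}\le\exp(C\lambda^{d+1}),\qquad \mathbb E(\Gamma\varepsilon^{-2})^{N(U)}\le\exp(C'_\Gamma\,\varepsilon^{-\gamma}).\tag{7}$$

For $0<\delta<1$ define
$$Y(U)=\prod_{i=0}^{N(U)-1}\frac{r(U_i)}{r(U_i)-1+\delta}\ \le\ \delta^{-N(U)}.\tag{8}$$
By (3), this is the conditional expectation of $e^{(1-\delta)T(U)}$ given the visible sequence.

**Lemma 4.2** *If $U$ is a compact subset of a union of $n$ unit cubes, then*
$$\mathbb E\lambda^{N(U)}\le\exp(n\lambda^{C})\quad(\lambda\ge2),\qquad \mathbb EY(U)^2\le\exp(Cn+C\delta^{-\gamma}).$$

**Proof:** Use a grid to cover $U$ by at most $Cn$ compact pieces of diameter at most $\varepsilon_0$. A leaf visible in $U$ is visible in some piece. The pieces fall into a bounded number of classes within which mutual distances exceed $2b$, so that the visible sequences are independent. Hölder's inequality over the classes, together with (7), gives the first claim.

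Put $\varepsilon_j=2^{-j}\varepsilon_0$, and let $J$ be the least $j\ge0$ with $\varepsilon_j\le\delta$. Say that $U_i$ has level $j<J$ if $\varepsilon_{j+1}<\operatorname{diam}U_i\le\varepsilon_j$, and level $J$ if $\operatorname{diam}U_i\le\varepsilon_J$. Levels are visited in increasing order. By Lemma 2.4(a) and (c), each squared factor in (8) at level $j$ is at most $\Gamma\varepsilon_j^{-2}$, for a fixed $\Gamma$.

By (7), the product of the squared factors at level $j$ has mean at most $\exp(C\varepsilon_j^{-\gamma})$, conditionally on the history up to entry into that level. The initial factors, for which $\operatorname{diam}U_i>\varepsilon_0$, are bounded by a constant and number at most $N(U)$. Successive conditioning gives
$$\mathbb EY(U)^2\le\mathbb E\,C^{N(U)}\ \exp\Big(C\sum_{j\le J}\varepsilon_j^{-\gamma}\Big)\le\exp(Cn+C\delta^{-\gamma}).\qquad\square$$

### 4.2 Nests of leaves

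For the lower bounds we need long cutting sequences which can be recognised from the boundaries alone.

**Lemma 4.3** *There are $c_0>0$ and integers $n=n(k)$, with $ck^\gamma\le n\le Ck^\gamma$, such that the following holds. If $k\ge1$ is an integer, $\varepsilon\le c_0/k$ and $B=B(z,\varepsilon)\subset W$, then there is an event $A_z$, determined by $\Psi\cap B$, such that:*

(a) *$N(B)>n$ almost surely on $A_z$, and $\mathbb P(A_z)\le(C_2\varepsilon/k)^n$;*

(b) *$\mathbb P(A_z,\ T(\{z\})>t)\ge e^{-t-C\varepsilon t}\,(c\varepsilon tk^{-\gamma-1})^n$ for all $t>0$.*

**Proof:** Take $c_0=\min(\varepsilon_0,a/100)$. For $|\varphi_K(z)|\le\varepsilon$, put $\theta_K=-\nabla\varphi_K(z)$ and $y_K=\varphi_K(z)/\varepsilon$. For $|v|\le1$,
$$\big|\varepsilon^{-1}\varphi_K(z+\varepsilon v)-(y_K-\theta_K\cdot v)\big|\le\frac1{200k},\qquad |\nabla\varphi_K(z+\varepsilon v)+\theta_K|\le\frac1{100k}.\tag{9}$$

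Let $\theta_1,\dots,\theta_J$ be a maximal set of unit vectors at mutual distances at least $2/\sqrt k$. Then $J$ has order $k^{(d-1)/2}$, and we put $n=kJ$. For $1\le i\le k$ let $y_i=\frac34-\frac i{4k}$, and define the disjoint sets
$$\mathcal B_{ij}=\Big\{K:\ |y_K-y_i|\le\frac1{100k},\ \ |\theta_K-\theta_j|\le\frac1{100\sqrt k}\Big\}.$$
By Lemma 2.4(a), $\mu(\mathcal B_{ij})\ge c\varepsilon k^{-\gamma}$.

A *nest* is a sequence consisting of one leaf from each $\mathcal B_{ij}$, with $i$ non-decreasing. Consider finite piles of leaves which cover $B$ and whose top $n$ leaves, read downwards, form a nest. Let $A_z$ be the event that $\Psi\cap B$ equals the boundary pattern in $B$ of some such pile. The set of these patterns is a Borel image of a Borel set, so it is universally measurable.

For (b), require that the leaves meeting $B$ down to depth $t$ are exactly one from each $\mathcal B_{ij}$, at a depth in $((i-1)t/k,it/k]$. This has probability
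$$e^{-tr(B)}\prod_{i,j}\frac{t\,\mu(\mathcal B_{ij})}k.$$
It implies $A_z$, and none of these leaves contains $z$.

For (a), we first show that every leaf of a nest can be seen. Consider the segment $v=\rho\theta_j$ with $|\rho-y_i|\le1/(16k)$, and note that $7/16\le\rho<1$.

* If $K\in\mathcal B_{i'j}$, then by (9) the value $\varepsilon^{-1}\varphi_K(z+\varepsilon v)$ is within $1/(50k)$ of $y_{i'}-\rho$. It changes sign on the segment if $i'=i$, and is positive throughout if $i'<i$.
* If $K\in\mathcal B_{i'j'}$ with $i'\le i$ and $j'\ne j$, then $\theta_K\cdot\theta_j\le1-1/k$. The value is at least $y_i-\rho+\rho/k-1/(50k)>0$.

So the leaf from $\mathcal B_{ij}$ has a boundary point, interior to $B$, outside the closures of all the leaves above it. The pattern therefore contains a relatively open piece of its boundary.

Now suppose that $A_z$ occurs, and take a nest witnessing this. By (4), the piece belonging to a leaf $K$ of the nest is covered by the boundaries of the first $N(B)-1$ visible leaves of $B$. These are finitely many closed sets, so one of them, $\partial K'$, shares an open piece with $\partial K$. There the two normals agree up to sign.

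By (9), each component of $(\theta_{K'},y_{K'})$ is then within $3/(100k)$ of that of $\pm(\theta_K,y_K)$. For two different leaves of the nest and any choice of signs, some component differs by more than $6/(100k)$. Hence different leaves $K$ require different leaves $K'$, and $N(B)>n$. The probability bound follows from (5) and Lemma 4.1 with $\Gamma=1$, since $n\ge ck^\gamma$. □

### 4.3 Clusters

For the upper bounds we reveal more than the picture, in order to gain conditional independence.

Fix $s>1$ and divide $W$ into $V$ closed unit cubes. Call a cube *exposed* if it is not covered by the leaves with depths in $(1,s]$. Join two cubes if their distance is at most $2b$, and call the components of exposed cubes *clusters*. No leaf meets two clusters. Write $\mathcal F_u$ for the $\sigma$-field of the stack down to depth $u$. The clusters are independent of $\mathcal F_1$.

At most $C^n$ connected sets of $n$ cubes contain a given cube $Q$. Each includes at least $cn$ pairwise unjoined cubes, and these are exposed independently. By Lemma 2.5 there is a constant $s_0$ such that
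$$\mathbb P(Q\text{ lies in a cluster of }n\text{ cubes})\le e^{-csn}\qquad(n\ge1,\ s\ge s_0).\tag{10}$$

Let $U_{\mathcal C}$ be the part of the cluster $\mathcal C$ left uncovered by all leaves of depth at most $s$, and put $T_{\mathcal C}=\max(s,T(U_{\mathcal C}))$. Let $\mathcal G$ be generated by $\mathcal F_s$ and the separate visible sequences of the sets $U_{\mathcal C}$, without their depths.

Then $X$ is $\mathcal G$-measurable. Given $\mathcal F_s$, different clusters use disjoint parts of the remaining stack. So, given $\mathcal G$, the depth increments below $s$ are independent across clusters and have the laws in (3).

If $Q\in\mathcal C$, put $N_Q=N(U_{\mathcal C})$ and
$$Y_Q=Y(U_{\mathcal C})=\mathbb E\big[e^{(1-\delta)(T_{\mathcal C}-s)}\mid\mathcal G\big].$$
If $Q$ is not exposed, put $N_Q=0$ and $Y_Q=1$. Apply Lemma 4.2 conditionally on $\mathcal F_s$ and sum against (10). After increasing $s_0$, we obtain for $s\ge s_0$
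$$\mathbb E[Y_Q^2\mid\mathcal F_1]\le\exp(C\delta^{-\gamma}),\qquad \mathbb E\lambda^{N_Q}\le2\quad\text{for }\lambda=s^{c}.\tag{11}$$

## 5 Proofs of the Theorems

### 5.1 The best stopping rule

**Proof of Theorem 2.2:** For the lower bound, take the least $k$ with $n(k)\ge4m$, so that $n\le Cm$. Apply Lemma 4.3 at the centre $z$ of $W$, with $\varepsilon=c_0/k$. Part (b) with $t=1$ gives $\mathbb P(A_z)\ge e^{-Cm\log m}$.

By (4), the event $A_z$ is determined by the visible sequence of $B$. On $A_z$ that sequence has more than $4m$ members, and the rates in (3) are at most $2$. Thus $\mathbb E[T\mid A_z]\ge2m$, and
$$\Phi(m)\ge\mathbb E[(T-m);A_z]\ge m\,\mathbb P(A_z).$$
Since $\Phi$ is non-increasing and $\mathbb ET\le Cm$, Lemma 3.3 gives the lower bound.

For the upper bound, take $s=\sqrt m$ in Section 4.3 and fix $\delta$ with $\kappa(1-\delta)>1$. Let $N^*=\max_QN_Q$. By Jensen's inequality and (8),
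$$\exp\big((1-\delta)(\mathbb E[T\mid\mathcal G]-s)\big)\le\sum_QY_Q\le V\delta^{-N^*}.$$
As $\ell\le m/\kappa$, it follows for large $m$ that
$$\mathbb E[T\mid\mathcal G]-(m-1)\le C(N^*-cm).$$
By (11), $\mathbb P(N^*>x)\le2Vm^{-cx}$. Since $X$ is $\mathcal G$-measurable and $V\le e^m$, Jensen's inequality gives
$$\Lambda\,\Phi(m-1)\le CV\,\mathbb E(N^*-cm)^+\le e^{-cm\log m}$$
for large $m$. In particular $\Phi(m-1)\le1$. Now apply Lemma 3.4 with $m-1$ in place of $m$. □

**Proof of Theorem 2.3:** Lemma 3.2 gives the first statement. The lower bound in Theorem 2.2, with $m$ sufficiently large, shows that every rule of finite mean has positive bias. □

### 5.2 First coverage: the lower bound

By Lemmas 2.5 and 3.3, and because $\mathbb E\tau=\mathbb ET=\mathbb Eh(X)$,
$$\operatorname{bias}(\tau)\ge c\,\ell^{-1}\,\mathbb E|h(X)-\mathbb ET|\tag{12}$$
for large $V$. We bound the right side by correlating $T$ with a count of nests.

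Put
$$t=\ell+(d+1)\log\ell,\qquad k=\lfloor(\alpha t)^{1/(\gamma+1)}\rfloor,\qquad \varepsilon=k^\gamma/t,$$
where $\alpha\le c_0$ is a small positive constant. Then $\varepsilon k\le\alpha$, and $n=n(k)$ has order $\ell^\beta$. Lemma 4.3 gives
$$\mathbb P(A_z)\le p:=(C_2\varepsilon/k)^n,\qquad e^{t}\,\mathbb P(A_z,\ T(\{z\})>t)\ge p':=(c_2/k)^n,$$
with $c_2$ and $C_2$ independent of $\alpha$. Choose $\alpha\le c_2^2/(e^2C_2)$. Then for large $V$,
$$p'/\sqrt p\ge e^n,\qquad p/p'\le e^{-n},\qquad p,\,p'=V^{-o(1)}.\tag{13}$$

Choose between $cV$ and $V$ points $z$ which are the centres of disjoint open balls $O_z\subset W$ of radius $2b+2$. Let
$$F=\sum_z\mathbf 1_{A_z},\qquad T_z=T(W\setminus O_z).$$
The events $A_z$ are independent, and $T_z$ is independent of the leaves meeting $B(z,\varepsilon)$. By Lemma 2.5, $\mathbb P(T_z\le t-1)\ge1/2$. Hence
$$\mathbb E[T-T_z;A_z]\ge\mathbb P\big(A_z,\ T(\{z\})>t,\ T_z\le t-1\big)\ge\tfrac12e^{-t}p'.$$
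For $z\ne z'$ we have $T=\max(T_z,T_{z'})$. So at most one $z$ has $T_z<T$, and $\sum_z(T-T_z)\le T$. Therefore
$$\operatorname{Cov}(T,F)=\sum_z\operatorname{Cov}(T-T_z,\mathbf 1_{A_z})\ge cVe^{-t}p'-p\,\mathbb ET\ge c\,\ell^{-d-1}p'.$$

On the other hand, $F$ is a function of $X$. Since $Vp=V^{1-o(1)}$, Bernstein's inequality gives
$$\mathbb P\big(|F-\mathbb EF|>\ell\sqrt{Vp}\big)\le2e^{-\ell^2/4}.$$
Using the Cauchy–Schwarz inequality on this exceptional event,
$$\operatorname{Cov}(T,F)=\mathbb E[(h(X)-\mathbb ET)(F-\mathbb EF)]\le\ell\sqrt{Vp}\ \mathbb E|h(X)-\mathbb ET|+CV\ell e^{-\ell^2/8}.$$
The last term is negligible. By (12) and (13),
$$\operatorname{bias}(\tau)\ge c\,\ell^{-d-3}V^{-1/2}e^n,$$
which proves the lower bound in Theorem 2.1. □

### 5.3 First coverage: the upper bound

Write $\Delta$ for any quantity of the form $\exp(C\ell^\beta)$. It absorbs constants and powers of $\ell$. In Section 4.3 take $s=s_0$ and $\delta=\ell^{-1/(\gamma+1)}$, so that
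$$\delta\ell=\delta^{-\gamma}=\ell^\beta.$$
Let $I=[\ell-2\log\ell,\,2\ell]$. By Lemma 2.5, $\mathbb P(\tau\notin I)\le\Delta/V$.

We use the Mecke formula [17, Theorem 4.1]: for a Poisson process $\eta$ with diffuse intensity $\chi$, and measurable $g\ge0$,
$$\mathbb E\sum_{x\in\eta}g(x,\eta\setminus\{x\})=\int\mathbb E\,g(x,\eta)\,\chi(dx).$$
A leaf $K$ arriving at time $t$ completes the coverage exactly when the earlier leaves cover $W\setminus K$ but not $W$. Reading those leaves backwards, we obtain
$$\mathbb E[f(X_\tau);\tau\in I]=\int_I\nu_t(f)\,dt,\qquad \nu_t(f)=\int\mathbb E\big[f(K\circ X);\,T(W\setminus K)\le t<T\big]\,\mu(dK).$$
It suffices to find, for each $t\in I$, a number $a_t$ such that
$$|\nu_t(f)-a_t\,\pi f|\le\Delta V^{-1/2}\qquad\text{for all }0\le f\le1.\tag{14}$$
Indeed, the case $f=1$ lets us replace $a_t$ by $\nu_t(1)$, and we then integrate over $I$.

Fix $t\in I$ and put $p_{\mathcal C}=\mathbb P(T_{\mathcal C}>t\mid\mathcal G)$. Let $p_Q=p_{\mathcal C}$ if $Q\in\mathcal C$, and $p_Q=0$ if $Q$ is not exposed. Markov's inequality gives $p_Q\le e^{-(1-\delta)(t-s)}Y_Q$, so by (11)
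$$\mathbb E[p_Q^2\mid\mathcal F_1]\le\Delta V^{-2}.\tag{15}$$

Call a cluster *small* if it has at most $\ell^2$ cubes. By (10), all clusters are small except with probability $CVe^{-c\ell^2}$. Call a family $(\zeta_Q)$ *local* if each $\zeta_Q$ depends only on the leaves within distance $C\ell^2$ of $Q$. Each member is then independent of all but $C\ell^{2d}$ others, so
$$\max_Q\mathbb E\zeta_Q^2\le\Delta V^{-2}\quad\Longrightarrow\quad\operatorname{Var}\sum_Q\zeta_Q\le\Delta/V.\tag{16}$$

**Step 1: removing the other clusters.** Suppose $K$ meets $U_{\mathcal C}$. It meets no other cluster, so
$$\mathbb P\big(T(W\setminus K)\le t<T\mid\mathcal G\big)=q_K\prod_{\mathcal C'\ne\mathcal C}(1-p_{\mathcal C'}),$$
where
$$q_K=\mathbb P\big(T(U_{\mathcal C}\setminus K)\le t<T_{\mathcal C}\mid\mathcal G\big)\le p_{\mathcal C}.$$
By (3), $q_K$ is an explicit function of $K$, $U_{\mathcal C}$ and the visible sequence of $U_{\mathcal C}$. If $K$ meets no $U_{\mathcal C}$, the event is impossible and we put $q_K=0$. By (15), the variable $S=\int q_K\,\mu(dK)\le C\sum_Qp_Q$ satisfies $\|S\|_2\le\Delta$.

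Let
$$\Pi=\prod_{\mathcal C}(1-p_{\mathcal C}),\qquad Z=\sum_{\mathcal C\text{ small}}p_{\mathcal C}.$$
Sharing each $p_{\mathcal C}$ equally among the cubes of $\mathcal C$ writes $Z$ as the sum of a local family. Thus $\operatorname{Var}Z\le\Delta/V$. When all clusters are small, $|\Pi-e^{-Z}|\le\min(1,\sum p_{\mathcal C}^2)$, and hence $|\Pi-e^{-Z}|^2\le\sum_Qp_Q^2$. It follows that
$$\|\Pi-e^{-\mathbb EZ}\|_2\le\Delta V^{-1/2}.$$
Omitting the factor for $\mathcal C$ changes $\Pi$ by at most $p_{\mathcal C}$. Since $f(K\circ X)$ is $\mathcal G$-measurable,
$$\Big|\nu_t(f)-e^{-\mathbb EZ}\!\int\mathbb E[f(K\circ X)q_K]\,\mu(dK)\Big|\le C\sum_Q\mathbb Ep_Q^2+\|S\|_2\,\|\Pi-e^{-\mathbb EZ}\|_2\le\Delta V^{-1/2}.\tag{17}$$

**Step 2: hiding the last leaf.** We now absorb $K$ into the stack. Partition $H(W)$ into sets $H_Q\subset H(Q)$. Let $u_Q$ be the minimum of $1$ and the least depth of a leaf coming within distance $3b$ of $Q$. This is an $\mathcal F_1$-measurable truncated exponential variable of bounded rate, so
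$$\mathbb P(u_Q<1/V)\le C/V,\qquad \mathbb E[u_Q^{-1};u_Q\ge1/V]\le C\ell.\tag{18}$$
For $K\in H_Q$, let $q'_K=q_K$ if $u_Q\ge1/V$ and the cluster met by $K$ is small, and let $q'_K=0$ otherwise. By (15) and (18),
$$\int\mathbb E(q_K-q'_K)\,\mu(dK)\le\Delta/V.\tag{19}$$

Define
$$\zeta_Q=\sum_{(K,u)\in\eta,\ K\in H_Q}\Big(\frac{q'_K}{u_Q}\mathbf 1\{u<u_Q\}\Big)\big(\eta\setminus\{(K,u)\}\big),$$
where the bracket is evaluated on the stack with $(K,u)$ removed. The family $(\zeta_Q)$ is local.

Inserting a leaf $K\in H_Q$ at any depth $u<u_Q$ produces the picture $K\circ X$, because the leaves above it are at positive distance from it. The Mecke formula therefore gives
$$\mathbb E[f(X)\zeta_Q]=\int_{H_Q}\mathbb E[f(K\circ X)\,q'_K]\,\mu(dK).\tag{20}$$
Only the shallowest leaf within distance $3b$ of $Q$ can contribute to $\zeta_Q$, so the sum has at most one non-zero term. By the Mecke formula again, with (15) and (18),
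$$\mathbb E\zeta_Q^2=\int_{H_Q}\mathbb E\big[(q'_K)^2/u_Q\big]\,\mu(dK)\le\Delta V^{-2}.$$
Put $\zeta=\sum_Q\zeta_Q$. By (16),
$$|\mathbb E[f(X)\zeta]-\pi f\,\mathbb E\zeta|\le\Delta V^{-1/2}.$$
Together with (17), (19) and (20), this gives (14) with $a_t=e^{-\mathbb EZ}\,\mathbb E\zeta$. The proof of Theorem 2.1 is complete. □

## 6 Conclusions

For bounded, uniformly smooth, isotropic leaves, the error of the forward algorithm is governed by what a picture reveals about its own depth. Rare nests of nearly flat boundaries carry enough of this information to raise the bias at first coverage above $V^{-1/2}$ by more than any power of $\log V$. Arbitrarily long nests also rule out exact stopping in finite mean time. The assessment of the forward algorithm in [3] is thus correct for every rule of finite mean, while Algorithm 3.1 shows that this qualification is needed.

Several problems remain. We have not identified the constants in the exponents, and Theorem 2.1 gives no numerical bound for a window of a given size. The rule used for Theorem 2.2 depends on $h$, and we do not claim that it can be computed efficiently. Finally, polygonal, aligned and unbounded leaves fall outside our assumptions. Aligned polygons are especially interesting, since our nests need boundaries in many directions.
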